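\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Offer}{\mathrm{Offer}}

\begin{document}

\title{\bf Two Ties on Every Cycle: When Stable Matching with Known Indifferences Can Be Strategyproof for Everyone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-to-one matching on an arbitrary graph, two-sided or not. Each participant either has dichotomous preferences, or ranks publicly known classes of equivalent partners and may reject whole classes. We determine exactly which of these markets escape Roth's impossibility theorem. A weakly stable mechanism that is strategyproof for all participants exists if and only if every cycle contains at least two participants who place their two neighbors on the cycle in one class, where a dichotomous participant has a single class. Under this condition a new polynomial-time mechanism is weakly stable and weakly group strategyproof. Without it, no mechanism is individually rational, non-wasteful and strategyproof, even with lotteries compared by stochastic dominance. When every participant is either dichotomous or strict, the same condition characterizes the existence of an individually rational, Pareto-efficient and strategyproof mechanism.
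\end{abstract}

\section{Introduction}

We consider matching markets in which everybody reports preferences and anybody may misreport. The designer wants a stable outcome and wants truthful reporting to be a dominant strategy for all. With unrestricted strict preferences this is impossible \citep{Roth82}, and it remains impossible if stability is weakened to individual rationality and Pareto-efficiency \citep{AB94}. Market design has therefore largely settled for strategyproofness on one side.

Indifferences can change the answer. \citet{AIP25} study daycare assignment and healthcare rationing, where agents only distinguish acceptable institutions from unacceptable ones and institutions rank all agents. Their SAFE mechanisms are stable, efficient, of maximum size and strategyproof for both sides. This shows that enough indifference defeats the impossibility, but it does not tell us how much is needed or where it must lie. Some families may rank daycares while others take any nearby seat. Some daycares may rank children while others only check eligibility. A family may care about the type of daycare and not about the particular one.

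These situations share a simple description. A graph records which pairs are feasible, for instance because of distance or eligibility. The neighbors of each participant are divided into known classes of partners whom she regards as equivalent. Some participants privately rank their classes, and may reject some classes. The others have a single class and privately approve any subset of it. We ask:

\begin{quote}
\emph{For which graphs and which patterns of indifference is there a stable mechanism that is strategyproof for every participant?}
\end{quote}

\paragraph{Contributions}
We answer this question for all one-to-one markets of this form. Say that a cycle of the graph is \emph{tied} at a participant if her two neighbors on the cycle belong to the same class. The \emph{two-tie condition} requires every cycle to be tied at two or more participants. Our main result (Theorem~\ref{thm:main}) is that the following are equivalent:
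\begin{enumerate}[nosep]
\item the two-tie condition holds;
\item some deterministic mechanism is stable and weakly group strategyproof;
\item some random mechanism is individually rational, non-wasteful and strategyproof.
\end{enumerate}

\medskip
Stability means weak stability, and lotteries are compared by stochastic dominance. So every market falls at one of two extremes. Either it has a stable mechanism that no coalition can manipulate to the strict benefit of all its members, or every individually rational strategyproof mechanism sometimes leaves two mutually acceptable participants both unmatched. Table~\ref{tab:summary} places the result among the known cases.

The positive direction uses a new mechanism, which we call Relay. Offers travel along a chain, and each ranking participant tries the classes she prefers before she answers. The two-tie condition makes her attempts in different classes affect disjoint parts of the market. In general this cannot be replaced by breaking ties in advance and applying a theorem for strict preferences (Proposition~\ref{prop:bossy}).

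The negative direction rests on a counting identity that holds along a path of ranking participants (Lemma~\ref{lem:identity}). One tie can break a preference cycle in either direction, so one might hope to choose the direction after seeing the reports. The identity rules out every such rule, deterministic or random.

\begin{table}[h!]
\centering
\small
\begin{tabular}{lcl}
\toprule
Market & Possible & Reference\\
\midrule
All strict, complete two-sided & -- & \citet{Roth82}\\
All strict, forest & \checkmark & \citet{Papai04}\\
All dichotomous & \checkmark & \citet{RSU05}\\
One side dichotomous, the other ranks everyone & \checkmark & \citet{AIP25}\\
\midrule
\textbf{Every cycle has at least two ties} & \checkmark & Theorem~\ref{thm:main}\\
\textbf{Some cycle has at most one tie} & -- & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Existence of a stable mechanism that is strategyproof for all participants.}
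\label{tab:summary}
\end{table}

We also treat efficiency and size. If every participant is dichotomous or strict, Relay is Pareto-efficient, so the two-tie condition is also the boundary for efficient, individually rational and strategyproof matching. If ranking participants cannot reject anyone, but each has a spare applicant of her own, the condition is still the boundary for stability and strategyproofness. In that case maximum size can be added exactly when no two ranking participants are adjacent (Theorem~\ref{thm:noveto}).

Finally, we show that two of our restrictions cannot be dropped. With general classes the two-tie condition does not suffice for efficiency (Proposition~\ref{prop:eff}). If ranking participants may reject individuals within a class, it does not suffice for a deterministic stable and strategyproof mechanism (Proposition~\ref{prop:veto}).

\section{Related Work}

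Most work on escaping Roth's theorem keeps preferences strict and restricts the admissible rankings. \citet{AB94} introduce top dominance. \citet{Akahoshi14} gives a sufficient condition that is also necessary when one side is unrestricted. \citet{RT21} use acyclicity in many-to-many markets, and \citet{Mandal23} treats preferences that are single-peaked on trees. \citet{Sonmez99} shows, under richness assumptions, that individual rationality, efficiency and strategyproofness force the core to be essentially single-valued. We leave the rankings unrestricted and vary the indifferences.

The closest work restricts the feasible coalitions. \citet{Papai04} characterizes unique stability under strict preferences by the single-lapping property, which for pairs says that the graph is a forest. \citet{RA09} characterizes the associated rules by strategyproofness, individual rationality, non-bossiness and flexibility. \citet{Takamiya13} shows that strategyproofness and coalitional unanimity require the strict core to contain at most one partition. \citet{KS26} use stable matching on a fixed tree in their study of stability under group strategyproofness. The forest criterion for deterministic stable mechanisms without ties thus belongs to this literature. Our Lemma~\ref{lem:basic} adapts its truncation arguments to lotteries.

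Dichotomous preferences on both sides are studied by \citet{BM04}, and on general graphs by \citet{RSU05}. \citet{AB21} combine dichotomous agents with priorities, and \citet{AIP25} obtain strategyproofness for both sides. \citet{EVZ25} independently obtain a similar result for hospitals with capped binary valuations. In these papers every feasible pair has a member who does not rank her acceptable partners.

For general weak preferences, \citet{DLP17} and \citet{KawSato26} construct Pareto-stable mechanisms that are group strategyproof for one side. \citet{EW18} ask which weak priority structures admit a strategyproof and constrained efficient mechanism. Their question is close in spirit to ours, but priorities are not reported strategically. Publicly known indifference classes are studied in housing markets by \citet{ST25}. We know of no earlier characterization of the indifference structures that permit stability together with strategyproofness for everyone.

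Passing the turn along a chain of requests, as Relay does, goes back to the ``you request my house, I get your turn'' procedure of \citet{AS99}.

\section{Model with Known Indifference Classes}

A \emph{market} has the following components.
\begin{itemize}
\item A finite simple graph $G=(V,E)$ of participants and feasible pairs. The market is \emph{two-sided} if $G$ is bipartite.
\item A division of $V$ into \emph{approvers} and \emph{rankers}. Both kinds may occur on either side.
\item For each participant $v$, a partition of her neighbors into \emph{classes}. An approver has all her neighbors in one class. We write $[u]_v$ for the class of $v$ that contains $u$.
\end{itemize}

The market is public and preferences are private. An approver reports any set of neighbors. A ranker reports an ordered list, possibly empty, of distinct classes. In both cases the report $P_v$ is a sequence of disjoint \emph{tiers}, with at most one tier for an approver. Participant $v$ is indifferent within a tier and prefers earlier tiers to later ones. She \emph{accepts} the members of her tiers: she prefers them to being unmatched, and she prefers being unmatched to everyone else. A ranker is \emph{strict} if all her classes are singletons.

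A \emph{profile} is a tuple $P=(P_v)_{v\in V}$. An edge is \emph{live} at $P$ if its endpoints accept each other. A \emph{matching} is a set of disjoint edges.

A cycle of $G$ is \textbf{tied at} $v$ if the two neighbors of $v$ on the cycle lie in the same class of $v$. In particular, a cycle is tied at each of its approvers. The market satisfies the \textbf{two-tie condition} if every cycle is tied at two or more of its vertices.

\begin{example}\label{ex:main}
There are agents $1,2,3$ and institutions $d_1,d_2,d_3$. Every agent--institution pair is feasible except $\{3,d_3\}$. Agent $3$ and institution $d_3$ are approvers. Agents $1$ and $2$ are rankers with classes $\{d_1,d_2\}$ and $\{d_3\}$. Institutions $d_1$ and $d_2$ are rankers with classes $\{1,2\}$ and $\{3\}$.

A cycle through both approvers is tied at both. Any other cycle contains three consecutive rankers and is tied at the middle one. It is also tied at its approver if it has one, and at all four rankers otherwise. So the two-tie condition holds, although both sides contain rankers.
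\end{example}

\section{Axioms}

A matching is \emph{individually rational} if all its edges are live. It is \emph{non-wasteful} if no live edge joins two unmatched participants. An edge \emph{blocks} a matching if each endpoint strictly prefers the other to her own outcome. A matching is \emph{stable} if it is individually rational and no edge blocks it. In the model of \citet{AIP25} this amounts to individual rationality, non-wastefulness and fairness.

A matching is \emph{efficient} if no matching makes everyone weakly better off and someone strictly better off. Stable matchings and efficient matchings are both non-wasteful. A matching is \emph{maximum} if it is a largest individually rational matching.

A \emph{deterministic mechanism} maps profiles to matchings. A \emph{random mechanism} maps profiles to lotteries over matchings, and deterministic mechanisms are a special case. A mechanism has one of the properties above if every matching that it selects with positive probability has it.

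An individually rational mechanism is \emph{strategyproof} if, for every participant, all reports of the others and every $j$, no misreport increases her probability of being matched within her first $j$ true tiers. This is the usual stochastic-dominance requirement. A deterministic mechanism is \emph{weakly group strategyproof} if no nonempty coalition can change its reports so that all its members become strictly better off. Coalitions may include both sides, and the property implies strategyproofness.

A deterministic mechanism is \emph{bossy} if someone can change the matching by changing her report, without changing her own outcome \citep{SS81}. It is \emph{non-bossy for unmatched approvers} if no unmatched approver can do so. The latter is the notion of non-bossiness used by \citet{AIP25}.

\section{The Relay Mechanism}

\subsection{Strict Walks and Regions}

A walk $v_0v_1\cdots v_k$ in $G$ is \textbf{strict} if, for each $0<t<k$, the vertices $v_{t-1}$ and $v_{t+1}$ lie in different classes of $v_t$. The reverse of a strict walk is strict.

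\begin{lemma}\label{lem:walk}
The two-tie condition holds if and only if no strict walk repeats a vertex.
\end{lemma}

\begin{proof}
Suppose that a cycle is tied nowhere, except possibly at $z$. Going around it from $z$ to $z$ gives a strict walk with a repetition.

Conversely, suppose that a strict walk has $v_i=v_j$ with $i<j$, and take $j-i$ minimal. The graph has no loops and a strict walk never reverses its last step, so $j-i\geq3$. Hence $v_i\cdots v_j$ is a cycle, and it can be tied only at $v_i$.
\end{proof}

The condition can therefore be tested in polynomial time. For each $v$, a search over directed edges decides whether some strict walk leaves $v$ and returns to it.

For a class $C$ of $v$, the \textbf{region} $Z(v,C)$ is the set of endpoints $v_k$, $k\geq1$, of strict walks with $v_0=v$ and $v_1\in C$.

\begin{lemma}\label{lem:regions}
Under the two-tie condition:
\begin{enumerate}[nosep,label=(\alph*)]
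\item the regions of the classes of $v$ are pairwise disjoint and do not contain $v$;
\item if $u\in C$ and $C'$ is a class of $u$ with $v\notin C'$, then $Z(u,C')\subseteq Z(v,C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:walk}, no strict walk returns to $v$. Suppose that two strict walks leave $v$ through different classes and end at the same vertex. The reverse of the first followed by the second is then a strict walk with a repetition, which is impossible. For (b), prepend $v$ to a strict walk that leaves $u$ through $C'$.
\end{proof}

\subsection{Definition of the Relay Mechanism}

Fix an order $\pi$ of the participants and an order of the edges. Order all matchings with larger ones first, breaking ties lexicographically by the order of the edges. We call this the \emph{baseline order}. None of these orders depends on the reports.

Every participant starts \emph{open} and may become \emph{closed}. The mechanism uses a recursive procedure $\Offer(p,v)$, in which $p$ offers to be matched with $v$. The symbol $\bot$ denotes a dummy proposer who belongs to no class.

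\begin{algorithm}[h!]
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{:}{}
\KwIn{a market and a profile $P$}
\KwOut{a matching $M$}
Let $M$ be empty and let every participant be open\;
\textbf{Phase 1.} Call $\Offer(\bot,v)$ for each ranker $v$, in the order $\pi$\;
\textbf{Phase 2.} Among the matchings consisting of live edges between open approvers, add to $M$ the first in the baseline order\;
\Return $M$\;
\BlankLine
\Proc{$\Offer(p,v)$}{
\lIf{$v$ is closed}{\Return no}
\If{$v$ is an approver}{
\lIf{$v$ accepts $p$}{close $v$ and \Return yes}
\Return no\;
}
Close $v$\;
\For{each class $C$ listed in $P_v$, from first to last}{
\lIf{$p\in C$}{\Return yes}
\For{each $u\in C$, in the order $\pi$}{
\lIf{$\Offer(v,u)$ returns yes}{add $\{v,u\}$ to $M$ and \Return no}
}
}
\Return no\;
}
\caption{\textbf{Relay}}\label{mech:relay}
\end{algorithm}

A call $\Offer(p,v)$ on an open ranker $v$ is her \emph{visit}, and $p$ is her \emph{proposer}. Every ranker is visited exactly once. The inner loop is her \emph{search} of $C$, and the search \emph{succeeds} if one of its offers is answered yes.

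The visit determines the ranker's outcome. If her outer loop stops at a class, she is matched within that class, either to her proposer or through a successful search. Otherwise she stays unmatched. An approver is closed exactly when she is matched in Phase~1. It follows that $M$ is a matching and that all its edges are live.

\subsection{The Relay Mechanism: An Illustrative Example}

\begin{example}
In the market of Example~\ref{ex:main}, let $\pi=(1,2,3,d_1,d_2,d_3)$. The approvers accept all their neighbors, and the rankers report
\begin{align*}
P_1&=(\{d_1,d_2\},\{d_3\}), & P_{d_1}&=(\{3\},\{1,2\}),\\
P_2&=(\{d_3\},\{d_1,d_2\}), & P_{d_2}&=(\{1,2\},\{3\}).
\end{align*}
Agent $1$ makes an offer to $d_1$. Before answering, $d_1$ makes an offer to $3$, who says yes, so $d_1$ refuses agent $1$. Agent $1$ turns to $d_2$, who says yes. Finally agent $2$ obtains $d_3$.

The regions of agent $1$ are $\{d_1,d_2,3\}$ and $\{d_3\}$. Whichever class she searches first, the result of searching the other is unaffected.
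\end{example}

\section{Properties of the Relay Mechanism}

The proofs use the following locality property.

\begin{lemma}\label{lem:local}
Under the two-tie condition, no offer is made to a ranker while her visit is in progress. Moreover, a search of $C$ by $v$, including all nested calls, reads only the reports and statuses of members of $Z(v,C)$, and closes only members of $Z(v,C)$.
\end{lemma}

\begin{proof}
Suppose that the visits of $v_0,\ldots,v_k$ are in progress, that each is the proposer of the next, and that $v_k$ makes an offer to $u$. A ranker never searches the class of her proposer, so $v_0\cdots v_ku$ is a strict walk. The first claim follows from Lemma~\ref{lem:walk}. For the second, take $v_0=v$. Then every offer made within the search goes to a member of $Z(v,C)$.
\end{proof}

\begin{theorem}\label{thm:stable}
Under the two-tie condition, Relay is stable.
\end{theorem}

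\begin{proof}
The outcome is individually rational. Suppose that $\{u,v\}$ blocks it. If both are approvers, then both are unmatched and open, and the matching of Phase~2 could be enlarged. So the pair contains a ranker. Let $v$ be that ranker, or the one whose visit ends first if there are two.

Since $v$ prefers $u$ to her outcome, she searched $[u]_v$ without success. Hence $u$ refused an offer from $v$. If $u$ is an approver, she accepts $v$, so she must have been closed. She is then matched and does not block. If $u$ is a ranker, Lemma~\ref{lem:local} shows that her visit either had ended before the offer or was the offer itself. In both cases it ended before the visit of $v$, contrary to the choice of $v$.
\end{proof}

\begin{theorem}\label{thm:gsp}
Under the two-tie condition, Relay is weakly group strategyproof.
\end{theorem}

\begin{proof}
Suppose that every member of a nonempty coalition $K$ strictly gains when $K$ changes the true profile $P$ to $P'$. We compare the two runs. Define the \emph{scope} of a call $\Offer(p,v)$ as
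\[
\{v\}\ \cup\bigcup_{C\text{ a class of }v,\ p\notin C} Z(v,C).
\]

\noindent\textbf{Claim.} \emph{Suppose that $\Offer(p,v)$ is called in both runs, and that the same members of its scope are closed at the time of the call. Then the two calls give the same answer, close the same participants and add the same edges. Neither of them includes a visit of a member of $K$.}

\medskip
We use induction on the size of the scope. The claim is immediate if $v$ is closed or is an approver outside $K$.

Let $v$ be an open approver in $K$. Since she gains, she is unmatched in the truthful run. So she answers no in that run and does not truly accept $p$. She also answers no in the other run, because otherwise she would end up with an unacceptable partner.

Now let $v$ be an open ranker, and consider a class $C$ that she searches in both runs. By Lemmas~\ref{lem:regions}(a) and~\ref{lem:local}, nothing earlier in her visit changes a status in $Z(v,C)$. Hence the two searches begin with the same statuses in $Z(v,C)$, even if $C$ occupies different positions in her two reports. For $u\in C$, Lemma~\ref{lem:regions} shows that the scope of $\Offer(v,u)$ lies in $Z(v,C)$, and so is smaller than the scope of $\Offer(p,v)$. Apply the induction hypothesis to the successive offers. It follows that the two searches have the same result, close the same participants, add the same edges and visit no member of $K$.

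If $v\notin K$, her two reports coincide, and applying this observation class by class proves the claim. If $v\in K$, let $C$ be the class of her partner under $P'$. She strictly prefers $C$ to her truthful outcome, so her truthful visit passed $C$ without stopping. Thus $p\notin C$, and her search of $C$ failed in the truthful run. Since $p\notin C$, her search of $C$ succeeded in the other run. This contradicts the observation, so $v\in K$ cannot occur. The claim follows.

\medskip
Apply the claim to the successive calls $\Offer(\bot,v)$. Phase~1 has the same result in both runs. Since it visits every ranker, $K$ consists of approvers. Let $M_2$ and $M_2'$ be the matchings chosen in Phase~2 under $P$ and $P'$. The matching $M_2$ covers no member of $K$, so its edges are live at $P'$. The matching $M_2'$ gives each member of $K$ a truly acceptable partner, so its edges are live at $P$. Each was chosen while the other was available, and hence $M_2=M_2'$. So nobody gains, a contradiction.
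\end{proof}

Theorems~\ref{thm:stable} and~\ref{thm:gsp} extend to rankers who may also report ties between classes. Break those ties in a fixed way and run Relay. A strict improvement under the original preferences is still strict after tie-breaking, so both properties carry over.

\begin{theorem}\label{thm:eff}
Under the two-tie condition, Relay is efficient if all rankers are strict.
\end{theorem}

\begin{proof}
Let $M$ be the outcome, and let $M'$ make everyone weakly better off. Then $M'$ is individually rational, and every ranker whose outcome differs in $M'$ is strictly better off. Suppose that such a ranker exists. Choose the one, $v$, whose visit ends first, and let $u$ be her partner in $M'$. Then $u$ refused an offer from $v$.

If $u$ is a ranker, her outcome also differs in $M'$, and her visit ended earlier by Lemma~\ref{lem:local}. If $u$ is an approver, she accepts $v$, so she had already said yes to another ranker $w$. The visit of $w$ ended at that moment, and the outcome of $w$ differs in $M'$. Both cases contradict the choice of $v$.

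Thus every ranker has the same outcome in $M$ and $M'$. The remaining edges of $M'$ were available in Phase~2, and they cover every approver matched in that phase. Phase~2 chose a largest matching, so they cover nobody else. Hence nobody is strictly better off.
\end{proof}

\begin{theorem}\label{thm:poly}
Relay runs in polynomial time and is non-bossy for unmatched approvers.
\end{theorem}

\begin{proof}
Each ranker makes at most one offer to each neighbor. Phase~2 can be carried out by scanning the edges in order and keeping an edge if it extends, together with those already kept, to a largest available matching. This takes one maximum matching computation per edge.

An approver who is unmatched under two reports refuses every offer under both, so Phase~1 is the same. The two matchings of Phase~2 avoid her. Each is therefore available under both reports, and they coincide.
\end{proof}

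\section{Necessity of the Two-Tie Condition}

We prove two lemmas first. Both concern an arbitrary market and a random mechanism that is individually rational, non-wasteful and strategyproof.

Given the reports of the others, a class $C$ \textbf{leads} a report of ranker $v$ if the report lists $C$ and no member of an earlier class accepts $v$. The first class always leads, and later classes may lead as well.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[nosep,label=(\alph*)]
\item Fix the reports of everyone except ranker $v$. All her reports that are led by $C$ give her the same probability of being matched in $C$.
\item Let rankers $u$ and $v$ accept each other. Suppose that no other member of $[u]_v$ accepts $v$, and no other member of $[v]_u$ accepts $u$. If $[u]_v$ leads the report of $v$, then $u$ is matched with probability one.
\end{enumerate}
\end{lemma}

\begin{proof}
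(a) Let $P_v$ be led by $C$. By individual rationality, no report matches $v$ in a class that precedes $C$ in $P_v$. Strategyproofness at $P_v$ therefore shows that $P_v$ gives at least as much probability to $C$ as the report $(C)$. Strategyproofness at $(C)$ gives the reverse inequality.

(b) Let $u$ list only $[v]_u$ and let $v$ list only $[u]_v$. Then $\{u,v\}$ is the only live edge at either of them, so it is selected with probability one by non-wastefulness. By (a), this remains true when $v$ returns to her original report. Thus $u$ can secure an acceptable partner by a unilateral deviation, and strategyproofness gives the claim.
\end{proof}

Now consider a path $v_1\cdots v_k$ of rankers, with $k\geq2$. Suppose that each $v_t$ has two distinct classes $L_t$ and $R_t$, with $v_{t-1}\in L_t$ for $t>1$ and $v_{t+1}\in R_t$ for $t<k$. We let $v_t$ use only the four reports $(L_t)$, $(R_t)$, $(L_t,R_t)$ and $(R_t,L_t)$, abbreviated $L$, $R$, $LR$ and $RL$. Fix the reports off the path. Call the path \textbf{isolated} if, at all these profiles,
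\begin{itemize}[nosep]
\item for $t>1$, no member of $L_t$ other than $v_{t-1}$ accepts $v_t$;
\item for $t<k$, no member of $R_t$ other than $v_{t+1}$ accepts $v_t$.
\end{itemize}

\medskip
Nothing is assumed about the two outer classes $L_1$ and $R_k$. Let $\lambda(P)$ be the probability that $v_1$ is matched in $L_1$, and let $\rho(P)$ be the probability that $v_k$ is matched in $R_k$. We use two families of profiles.
\begin{itemize}
\item For $0\leq j\leq k$, in $S_j$ the rankers $v_1,\ldots,v_j$ report $L$ and the rest of the path reports $R$.
\item For $1\leq j\leq k$, the profile $T_j$ agrees with $S_j$ except that $v_j$ lists both classes. She reports $RL$ if $j=1$, and $LR$ if $j>1$.
\end{itemize}
No edge of the path is live at any of these profiles.

\begin{lemma}\label{lem:identity}
For an isolated path,
\begin{equation}\label{eq:identity}
\sum_{j=1}^{k}\bigl(\lambda(T_j)+\rho(T_j)\bigr)=\sum_{j=0}^{k}\bigl(\lambda(S_j)+\rho(S_j)\bigr).
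\end{equation}
\end{lemma}

\begin{proof}
Let $a_t$ be the probability that $v_t$ is matched in $L_t$. Then $a_1=\lambda$, and for $t>1$ the number $a_t$ is the probability of the edge $\{v_{t-1},v_t\}$.

\medskip
\noindent\textbf{Step 1:} Suppose that $v_1,\ldots,v_{t-1}$ report $LR$ and that $L_t$ leads the report of $v_t$. For each $s<t$, apply Lemma~\ref{lem:basic}(b) with $u=v_s$ and $v=v_{s+1}$. It shows that $v_s$ is matched with probability one, that is, $a_s+a_{s+1}=1$. Hence $\lambda=a_t$ if $t$ is odd, and $\lambda=1-a_t$ if $t$ is even. Together with Lemma~\ref{lem:basic}(a), this gives:
\begin{quote}
$(*)$ If $v_1,\ldots,v_{t-1}$ report $LR$, then $\lambda$ does not change when $v_t$ switches between reports led by $L_t$.
\end{quote}

\noindent\textbf{Step 2:} Fix $1\leq j\leq k$ and start from $S_j$. Switch $v_1,\ldots,v_{j-1}$, in this order, from $L$ to $LR$. Next switch $v_j$ to her report in $T_j$. That report is led by $L_j$: for $j>1$ this class comes first, and for $j=1$ nobody in $R_1$ accepts $v_1$, because $v_2$ reports $R$. Finally switch $v_{j-1},\ldots,v_1$, in this order, back to $L$. We have reached $T_j$, and $(*)$ applies to every switch. Thus
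\[
\lambda(T_j)=\lambda(S_j).
\]

\noindent\textbf{Step 3:} Use the mirror image of $(*)$, starting from $S_{j-1}$. Switch $v_k,\ldots,v_{j+1}$ from $R$ to $RL$, switch $v_j$ to her report in $T_j$, and switch $v_{j+1},\ldots,v_k$ back. The new report of $v_j$ is led by $R_j$: for $j=1$ this class comes first, and for $j>1$ nobody in $L_j$ accepts $v_j$, because $v_{j-1}$ reports $L$. Thus
\[
\rho(T_j)=\rho(S_{j-1}).
\]

Sum the two equalities over $j$. Individual rationality gives $\lambda(S_0)=\rho(S_k)=0$, and \eqref{eq:identity} follows.
\end{proof}

\begin{theorem}\label{thm:main}
For every market, the following are equivalent:
\begin{enumerate}[nosep,label=(\roman*)]
\item the two-tie condition holds;
\item some deterministic mechanism is stable and weakly group strategyproof;
\item some random mechanism is individually rational, non-wasteful and strategyproof.
\end{enumerate}
If all rankers are strict, these are also equivalent to:
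\begin{enumerate}[nosep,label=(\roman*),start=4]
\item some random mechanism is individually rational, efficient and strategyproof.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:stable} and~\ref{thm:gsp} show that (i) implies (ii). With Theorem~\ref{thm:eff}, they show that (i) implies (iv) for strict rankers. Both (ii) and (iv) imply (iii). It remains to show that (iii) fails when (i) fails.

Take a shortest cycle with at most one tie. Write it as $z\,v_1\cdots v_k\,z$, where $k\geq2$ and there is no tie at any $v_t$. Each $v_t$ is then a ranker.

We claim that the cycle has no chord. A chord would split it into two shorter cycles. A vertex $v_t$ is tied in at most one of them if it is an endpoint of the chord, and in neither otherwise. The vertex $z$ lies in both only if it is an endpoint of the chord. Whether or not it is, the two cycles have at most three ties in total. So one of them has at most one tie, contrary to our choice.

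Let $L_t$ and $R_t$ be the classes of $v_t$ that contain her predecessor and her successor on the cycle. Let everyone off the cycle accept nobody, and fix a report of $z$ that accepts $v_1$ and $v_k$. Since there is no chord, the path $v_1\cdots v_k$ is isolated, and $\lambda+\rho$ is the probability that $z$ is matched.

Suppose that a mechanism satisfies (iii). The left side of \eqref{eq:identity} is at most $k$. At each $S_j$, at least one of $v_1$ and $v_k$ has a live edge to $z$ and no other live edge. By non-wastefulness, $z$ is matched with probability one. So the right side of \eqref{eq:identity} equals $k+1$, a contradiction.
\end{proof}

The impossibility uses only reports with at most two tiers. It does not use the incentives of $z$.

\subsection{Complete Two-Sided Markets}

\begin{corollary}\label{cor:complete}
Let $G$ be complete bipartite, with at least two participants on each side.
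\begin{enumerate}[nosep,label=(\alph*)]
\item Suppose that all rankers are strict. A stable strategyproof mechanism exists if and only if one side has no ranker or each side has exactly one.
\item Suppose that participants on the same side have the same classes. A stable strategyproof mechanism exists if and only if the participants on one side have a single class.
\item Suppose that each ranker puts all rankers of the other side in the same class. Then a stable strategyproof mechanism exists.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In the listed cases every cycle contains at least two approvers. In every other case some four-cycle contains three strict rankers.

(b) If one side has a single class, every cycle is tied at all its vertices on that side. If both sides have at least two classes, every strict walk can be extended, so some strict walk repeats a vertex.

(c) A strict walk contains no three consecutive rankers, and approvers can occur only at its ends. So it has at most three edges. A cycle with at most one tie would give a strict walk with at least four edges.
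\end{proof}

Part (a) shows how tight the assumption of one dichotomous side is. With at least two strict institutions that may reject applicants, and at least two agents, a single strict agent restores the impossibility. Part (c) shows that dense markets with arbitrarily many rankers on both sides can nevertheless be solvable.

\subsection{Complete Lists and Maximum Size}

\citet{AIP25} require institutions to accept everybody, and are motivated by a shortage of seats. To cover this case, say that a market has \emph{spare applicants} if every ranker $v$ has a class $\{s_v\}$, where $s_v$ is an approver whose only neighbor is $v$.

\begin{theorem}\label{thm:noveto}
Consider a market with spare applicants in which every ranker must list all her classes.
\begin{enumerate}[nosep,label=(\alph*)]
\item A stable and strategyproof mechanism exists if and only if the two-tie condition holds.
\item A stable, maximum and strategyproof mechanism exists if and only if no two rankers are adjacent.
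\end{enumerate}
Both statements hold for deterministic and for random mechanisms.
\end{theorem}

\begin{proof}
(a) Under the condition, use Relay. Conversely, let $f$ be stable and strategyproof. We define a mechanism for the market without the spare applicants, with rejections allowed. Extend the list of each ranker $v$ by $\{s_v\}$ and then by her unlisted classes in a fixed order. Let $s_v$ accept $v$, run $f$, and delete the spare applicants.

By stability, $v$ never receives a partner below $s_v$, so the new mechanism is individually rational. A live edge between two of its unmatched participants would block the outcome of $f$, so it is non-wasteful. It is strategyproof because the original tiers are the first tiers of the extended report. By Theorem~\ref{thm:main}, the smaller market satisfies the two-tie condition. The two markets have the same cycles and the same ties.

(b) Suppose that rankers $u$ and $v$ are adjacent. Let each rank the class of the other first. Let every spare applicant accept her neighbor, and let all other approvers accept nobody. The unique maximum matching pairs every ranker with her spare applicant, and $\{u,v\}$ blocks it.

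If no two rankers are adjacent, we adapt the Rank-Maximal rule of \citet{AIP25}. Order the matchings by four successive criteria: larger size, a fixed order on the set of matched rankers, the preferences of the rankers taken in the order $\pi$, and the baseline order. Choose the first individually rational matching. It is maximum.

A blocking edge would contain an unmatched approver. Its other endpoint is matched, since the matching is maximum, and is therefore a ranker. Replacing that ranker's partner by the approver preserves the first two criteria and improves the third. So the outcome is stable.

A ranker's report does not affect which matchings survive until her turn, and among those she receives her best outcome. So she cannot gain. The order of the matchings does not depend on the approvers' reports. If an approver gained by misreporting, both outcomes would be individually rational under both her reports, and hence equal. So the rule is strategyproof.
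\end{proof}

\section{Limits of the Characterization}

The following three results are proved in the appendix. The first shows that the positive direction of Theorem~\ref{thm:main} cannot be obtained by breaking ties in advance.

\begin{proposition}\label{prop:bossy}
There is a two-sided market satisfying the two-tie condition in which every deterministic, individually rational, non-wasteful and strategyproof mechanism is bossy. In this market, no deterministic strategyproof mechanism breaks each participant's ties as a function of her own report and then selects a matching that is stable for the resulting strict profile.
\end{proposition}

The second shows that statement (iv) of Theorem~\ref{thm:main} needs a restriction on the rankers.

\begin{proposition}\label{prop:eff}
There is a two-sided market satisfying the two-tie condition in which no random mechanism is individually rational, efficient and strategyproof.
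\end{proposition}

The third concerns the assumption that rankers accept or reject whole classes.

\begin{proposition}\label{prop:veto}
In the market of Example~\ref{ex:main}, suppose that a ranker may replace any class in her list by a nonempty subset of it. Then no deterministic mechanism is stable and strategyproof.
\end{proposition}

\section{Conclusion}

In one-to-one markets whose participants either approve partners or rank known indifference classes, there is a single obstruction to stable and fully strategyproof matching: a cycle with at most one tie. Forests and markets with a dichotomous side are solvable for the same reason, namely that a participant's different classes lead into disjoint regions. When the obstruction is present, neither lotteries nor a retreat from stability to non-wastefulness will help.

We have not characterized the markets that admit efficient mechanisms with general classes, or those that remain solvable when rankers can reject individuals within a class. Propositions~\ref{prop:eff} and~\ref{prop:veto} show that both problems have further obstructions. Markets with capacities are also left open.

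\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(1999)]{AS99}
A.~Abdulkadiro\u{g}lu and T.~S\"onmez. House allocation with existing tenants. \emph{Journal of Economic Theory}, 88, 1999.

\bibitem[Akahoshi(2014)]{Akahoshi14}
T.~Akahoshi. A necessary and sufficient condition for stable matching rules to be strategy-proof. \emph{Social Choice and Welfare}, 43, 2014.

\bibitem[Alcalde and Barber\`a(1994)]{AB94}
J.~Alcalde and S.~Barber\`a. Top dominance and the possibility of strategy-proof stable solutions to matching problems. \emph{Economic Theory}, 4, 1994.

\bibitem[Aziz and Brandl(2021)]{AB21}
H.~Aziz and F.~Brandl. Efficient, fair, and incentive-compatible healthcare rationing. In \emph{Proceedings of the ACM Conference on Economics and Computation}, 2021.

\bibitem[Aziz et~al.(2025)]{AIP25}
H.~Aziz, M.~S. Islam, and S.~P\'apai. Strategyproof maximum matching under dichotomous agent preferences. arXiv:2502.09962, 2025.

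\bibitem[Bogomolnaia and Moulin(2004)]{BM04}
A.~Bogomolnaia and H.~Moulin. Random matching under dichotomous preferences. \emph{Econometrica}, 72, 2004.

\bibitem[Domani\c{c} et~al.(2017)]{DLP17}
N.~O. Domani\c{c}, C.-K. Lam, and C.~G. Plaxton. Group strategyproof Pareto-stable marriage with indifferences via the generalized assignment game. arXiv:1707.01496, 2017.

\bibitem[Eden et~al.(2025)]{EVZ25}
A.~Eden, V.~Viswanathan, and Y.~Zick. Stable matching under matroid rank valuations. arXiv:2502.19744, 2025.

\bibitem[Ehlers and Westkamp(2018)]{EW18}
L.~Ehlers and A.~Westkamp. Strategy-proof tie-breaking in matching with priorities. \emph{Theoretical Economics}, 13, 2018.

\bibitem[Kawase and Sato(2026)]{KawSato26}
Y.~Kawase and R.~Sato. A weakly group strategy-proof and Pareto-stable matching mechanism with two-sided indifferences under gross substitutes. arXiv:2610.30807, 2026.

\bibitem[Kuwahara and Sugano(2026)]{KS26}
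K.~Kuwahara and T.~Sugano. The limits of stability under group strategy-proofness. arXiv:2612.04968, 2026.

\bibitem[Mandal(2023)]{Mandal23}
P.~Mandal. Compatibility between stability and strategy-proofness with single-peaked preferences on trees. arXiv:2304.11494, 2023.

\bibitem[P\'apai(2004)]{Papai04}
S.~P\'apai. Unique stability in simple coalition formation games. \emph{Games and Economic Behavior}, 48, 2004.

\bibitem[Rodr\'iguez-\'Alvarez(2009)]{RA09}
C.~Rodr\'iguez-\'Alvarez. Strategy-proof coalition formation. \emph{International Journal of Game Theory}, 38, 2009.

\bibitem[Romero-Medina and Triossi(2021)]{RT21}
A.~Romero-Medina and M.~Triossi. Two-sided strategy-proofness in many-to-many matching markets. \emph{International Journal of Game Theory}, 50, 2021.

\bibitem[Roth(1982)]{Roth82}
A.~E. Roth. The economics of matching: Stability and incentives. \emph{Mathematics of Operations Research}, 7, 1982.

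\bibitem[Roth et~al.(2005)]{RSU05}
A.~E. Roth, T.~S\"onmez, and M.~U. \"Unver. Pairwise kidney exchange. \emph{Journal of Economic Theory}, 125, 2005.

\bibitem[Sandholtz and Tai(2025)]{ST25}
W.~Sandholtz and A.~Tai. Shapley--Scarf markets with objective indifferences. arXiv:2503.18144, 2025.

\bibitem[Satterthwaite and Sonnenschein(1981)]{SS81}
M.~A. Satterthwaite and H.~Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies}, 48, 1981.

\bibitem[S\"onmez(1999)]{Sonmez99}
T.~S\"onmez. Strategy-proofness and essentially single-valued cores. \emph{Econometrica}, 67, 1999.

\bibitem[Takamiya(2013)]{Takamiya13}
K.~Takamiya. Coalitional unanimity versus strategy-proofness in coalition formation problems. \emph{International Journal of Game Theory}, 42, 2013.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:bossy}}

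\begin{proof}
Place eight rankers $r_0,\ldots,r_7$ on a ring, with indices modulo $8$. For each of the four antipodal pairs $\{r_j,r_{j+4}\}$, add an approver adjacent to both, called their \emph{hub}. Each ranker has two classes: $H$ consists of her hub, and $R$ consists of her two neighbors on the ring. The graph is bipartite. Every strict walk is part of a path of the form hub, ranker, ranker, hub, with distinct hubs. So the two-tie condition holds.

Let the hubs always accept both neighbors. Let $\mathcal F$ be the set of profiles at which the live edges are exactly the eight edges at the hubs. We show that no deterministic, individually rational, non-wasteful and strategyproof mechanism is constant on $\mathcal F$.

This proves both statements. Every profile in $\mathcal F$ can be changed, one ranker at a time and within $\mathcal F$, into the profile where all report $H$. By Lemma~\ref{lem:basic}(a), no such change affects the outcome of the ranker who makes it. So a mechanism that is not bossy is constant on $\mathcal F$. A mechanism that breaks ties as described is also constant on $\mathcal F$, since each hub receives the neighbor favored by its tie-breaking.

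Suppose that the mechanism selects $\mu$ throughout $\mathcal F$. Exactly one ranker in each antipodal pair is matched in $\mu$. Hence there is a $j$ such that $a=r_j$ is matched and $b=r_{j+1}$ is not. Then $c=r_{j+4}$ is unmatched and $d=r_{j+5}$ is matched. Let $z$ be the hub of $a$ and $c$, and let $z'$ be the hub of $b$ and $d$. The other four rankers will always report $H$. We write profiles as $(P_a,P_b,P_c,P_d)$ and put
\[
P^*=(RH,HR,HR,RH).
\]

The profile $(RH,H,H,RH)$ lies in $\mathcal F$, so $b$ does not receive $z'$ there. By Lemma~\ref{lem:basic}(a), she does not receive $z'$ at $(RH,HR,H,RH)$ either. At that profile she is matched, by Lemma~\ref{lem:basic}(b), so she receives $a$. Non-wastefulness then gives $z$ to $c$. By Lemma~\ref{lem:basic}(a), $c$ receives $z$ at $P^*$. Symmetrically, $b$ receives $z'$ at $P^*$. So $d$ is unmatched at $P^*$.

The profile $(RH,H,HR,H)$ also lies in $\mathcal F$. As before, $b$ receives $z'$ neither there nor at $(RH,HR,HR,H)$. At the latter profile non-wastefulness gives $z'$ to $d$. Thus $d$ gains at $P^*$ by reporting $H$, a contradiction.
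\end{proof}

\subsection*{Proof of Proposition~\ref{prop:eff}}

\begin{proof}
Take two paths of rankers, $u_1u_2u_3$ and $w_1w_2w_3$, and three approvers $z_1,z_2,z_3$. Each neighbor along a path forms a singleton class. Each end of a path has one further class:
\[
u_1:\{z_1,z_2\},\qquad u_3:\{z_3\},\qquad w_1:\{z_1,z_3\},\qquad w_3:\{z_2\}.
\]
There are no other edges. The graph is bipartite, with the four ends on one side. Each approver has one neighbor on each path, so every cycle contains at least two approvers. Thus the two-tie condition holds.

The edges at the approvers form the path $u_3\,z_3\,w_1\,z_1\,u_1\,z_2\,w_3$. Hence any three of the four ends can be matched to approvers simultaneously.

Suppose that a mechanism has the three properties. Let the approvers accept all their neighbors. Give the two paths reports $X$ and $Y$ from
\[
\{S_0,S_1,S_2,S_3,T_1,T_2,T_3\},
\]
and let $m(X,Y)$ be the expected size of the matching. No edge between rankers is live, and every participant is indifferent among her live partners. An augmenting path would therefore give a Pareto improvement, so every selected matching is maximum.

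At $S_0$ and $S_3$ exactly one end of the path lists her outer class, and at the other five profiles both do. Hence $m(X,Y)=2$ if $X,Y\in\{S_0,S_3\}$, and $m(X,Y)=3$ otherwise. Put $\sigma(S_j)=1$ and $\sigma(T_j)=-1$. These signs sum to $1$, so
\[
\sum_{X,Y}\sigma(X)\sigma(Y)\,m(X,Y)=3-4=-1.
\]

On the other hand, $m$ is the sum of $\lambda+\rho$ for the first path and $\lambda+\rho$ for the second. Both paths are isolated. By Lemma~\ref{lem:identity}, the signed sum over $X$ of the first term is zero for each $Y$, and the signed sum over $Y$ of the second term is zero for each $X$. So the displayed sum is $0$, a contradiction.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:veto}}

\begin{proof}
Suppose that such a mechanism exists, and let the approvers accept all their neighbors. For a ranker $x$, let $x'$ be the other ranker on her side, and let $h(x)$ be the approver adjacent to both. Her \emph{base report} lists $h(x)$ first and the two rankers of the other side, tied, second. For rankers $x$ and $y$ on opposite sides, write $x\to y$ if $x$ receives $y$ when she lists only $y$ and the other three rankers submit base reports.

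\medskip
\noindent\textbf{Step 1:} \emph{For each $x$ there is a $y$ with $x\to y$.} Let $x$ list only the two rankers of the other side, tied, while the others submit base reports. Stability gives $h(x)$ to $x'$. At least one ranker of the other side does not receive her approver, and can then be matched only to $x$. So $x$ is matched, say to $y$. By strategyproofness, $x\to y$.

\medskip
\noindent\textbf{Step 2:} \emph{There are $p$ and $q$ with $p\to q$ and $q\to p$.} Let all rankers submit base reports. By stability, both approvers are matched, and the remaining two rankers $p$ and $q$ are matched to each other. Strategyproofness gives both relations.

\medskip
\noindent\textbf{Step 3:} \emph{The relations $x\to y$ and $y'\to x'$ cannot both hold.} Suppose that they do. Let $P^*$ be the profile at which $x$ reports $(\{y\},\{h(x)\})$, $y'$ reports $(\{x'\},\{h(y)\})$, and the other two submit base reports.

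At the profile defining $x\to y$, stability gives $h(y)$ to $y'$. Now switch $y'$ to her report in $P^*$. Stability gives $h(x)$ to $x'$. By strategyproofness $y'$ remains matched, so she receives $h(y)$. Stability then matches $x$ with $y$. By strategyproofness, $x$ also receives $y$ at $P^*$. Symmetrically, $y'$ receives $x'$ at $P^*$. But then $h(y)$ is unmatched and blocks with $y$, a contradiction.

\medskip
By Steps~2 and~3, neither $q'\to p'$ nor $p'\to q'$ holds. Step~1 then gives $p'\to q$ and $q'\to p$, which contradicts Step~3.
\end{proof}

\end{document}
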